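# Error bounds for semidefinite least-squares conjugate gradients by one extrapolation step

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A simplified proof of the convergence theorem of Dostál and Pospíšil for the cgSLS algorithm is given. The matrix is symmetric positive semidefinite, the right-hand side is arbitrary, and the arithmetic is exact. One affine combination of two Chebyshev polynomials replaces both constructions of the original proof. It yields a single inequality that contains the error bound and the bound on the asymptotic rate, with smaller constants. The printed equality for the asymptotic rate cannot hold for a fixed problem with regular condition number greater than one, since the algorithm terminates. It is proved here for the worst-case error over problems of all orders with a given regular condition number.

**KEYWORDS** Semidefinite least-squares; conjugate gradients; Chebyshev polynomials

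**AMS SUBJECT CLASSIFICATIONS** Primary: 65F10; Secondary: 65F20

## 1. Introduction

We consider the computation of the minimum norm least-squares solution

$$\hat x=A^\dagger b \tag{1}$$

of a possibly inconsistent system $Ax=b$, where $A\in\mathbb R^{n\times n}$ is a non-zero symmetric positive semidefinite (SPS) matrix, $A^\dagger$ is its Moore–Penrose inverse, and $b\in\mathbb R^n$. The smallest and the largest positive eigenvalues of $A$ determine the regular condition number $\bar\kappa$ and the convergence factor $\rho$,

$$\bar\kappa=\frac{\lambda_{\max}}{\bar\lambda_{\min}},\qquad \rho=\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}.$$

We write $\|x\|_A=(x^{\mathrm T}Ax)^{1/2}$, denote the zero vector by $o$, and assume exact arithmetic throughout.

The conjugate gradient (CG) method of Hestenes and Stiefel [8] has been adapted to inconsistent systems by Calvetti, Reichel, and Zhang [1] and by Fischer, Hanke, and Hochbruck [5], among others. See also Sidi [12]. Dostál and Pospíšil [3] introduced a variant called cgSLS. Their main result [3, Theorem 4.1] states that the errors $e^i=x^i-\hat x$ of its iterates satisfy

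$$\|e^{2i-1}\|_A\le 6\rho^i\|e^0\|_A,\qquad i\ge1, \tag{2}$$

and that the asymptotic rate of convergence is $\rho$.

The second assertion needs a correction. It is printed as $\lim_{i\to\infty}\|e^i\|_A^{1/i}=\rho$, but this limit is zero for every fixed problem, because cgSLS reaches $\hat x$ after finitely many steps. What the argument in [3] provides is the uniform upper estimate

$$\|e^i\|_A\le 2(1+i\bar\kappa)\rho^i\|e^0\|_A. \tag{3}$$

Both estimates depend on finding polynomials with the value one and the derivative zero at the origin that are small on $[\bar\lambda_{\min},\lambda_{\max}]$. Such polynomials and their asymptotic convergence factors had been studied for semi-iterative methods by Eiermann, Marek, and Niethammer [4], Hanke and Hochbruck [7], and Climent, Neumann, and Sidi [2]. The proof in [3], the simplest earlier proof of (2) and (3) that we know, builds two different products from the normalized Chebyshev polynomial $t_i$. It uses $t_i(2-t_i)$ for (2) and $(1-t_i'(0)\lambda)t_i$ for (3), and it estimates the linear factor through the zeros of $t_i$.

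Here we use one affine combination of two Chebyshev polynomials. The choices $(i,2i)$ and $(i,i+1)$ of their degrees give (2) and (3), the latter with $1+\rho<2$ in place of $\bar\kappa$. Cancelling an unwanted term by combining two approximations is the classical idea of Richardson extrapolation. Combinations of iterates have also long been used for inconsistent systems (see, e.g. [7,11]), and we claim no novelty for this device. Our contribution is the resulting proof in Section 4. Sections 2 and 3 supply the standard background, so that no result of [3] is assumed. Section 5 adds a classical example which shows that the worst-case rate equals $\rho$.

## 2. Krylov spaces and error polynomials

The vector $\hat x$ belongs to the range $\mathrm{Im}A$, and $b-A\hat x$ is orthogonal to $\mathrm{Im}A$. In particular, $Ab=A^2\hat x$, so the Krylov spaces generated by $Ab$ are

$$\mathcal K^i=\mathrm{Span}(Ab,\dots,A^ib)=\mathrm{Span}(A^2\hat x,\dots,A^{i+1}\hat x)\subseteq \mathrm{Im}A.$$

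Let $\mathcal P^k$ be the set of real polynomials $r$ of degree at most $k$ with $r(0)=1$ and $r'(0)=0$. The second description of $\mathcal K^i$ shows that

$$\{\hat x-x:\ x\in\mathcal K^{k-1}\}=\{r(A)\hat x:\ r\in\mathcal P^k\},\qquad k\ge2. \tag{4}$$

If $Ab=o$, then $\hat x=o$ coincides with the initial iterate and all errors vanish. We therefore assume that $Ab\ne o$.

## 3. cgSLS iterates

The algorithm of [3] applies CG to the consistent system $Ay=Ab$ and reuses the search directions to approximate $\hat x$. Table 1 describes it with zero stopping tolerance and without the recurrences that save matrix–vector products.

**Table 1.** The cgSLS iterates. Steps 1–3 are repeated for $i=1,2,\dots$

| Step | Operation |
|---|---|
| 0 | $x^0=y^0=o,\quad p^1=-Ab$ |
| 1 | $x^i=x^{i-1}-\dfrac{(Ax^{i-1}-b)^{\mathrm T}p^i}{(p^i)^{\mathrm T}Ap^i}\,p^i,\quad y^i=y^{i-1}-\dfrac{(Ay^{i-1}-Ab)^{\mathrm T}p^i}{(p^i)^{\mathrm T}Ap^i}\,p^i$ |
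| 2 | $g_A^i=Ay^i-Ab$; stop if $g_A^i=o$ |
| 3 | $p^{i+1}=g_A^i-\dfrac{(g_A^i)^{\mathrm T}Ap^i}{(p^i)^{\mathrm T}Ap^i}\,p^i$ |

Since $A$ is positive definite on $\mathrm{Im}A$, the textbook properties of CG [8,9] apply to $y^i$ and $p^i$:

- The process stops after $d\le n$ steps, and $A\mathcal K^d\subseteq\mathcal K^d$.
- For $i\le d$, the vectors $p^1,\dots,p^i$ form a basis of $\mathcal K^i$ that is orthogonal in the scalar product $u^{\mathrm T}Av$.

We put $x^i=x^d$ for $i>d$. Notice that $e^0=-\hat x$. The next proposition is the usual reduction to polynomials, which is also the starting point in [3].

**Proposition 3.1:** *The cgSLS errors satisfy*

$$\|e^{k-1}\|_A=\min_{r\in\mathcal P^k}\|r(A)\hat x\|_A,\qquad k\ge 2. \tag{5}$$

*Consequently, for each $r\in\mathcal P^k$,*

$$\|e^{k-1}\|_A\le\max_{\lambda\in[\bar\lambda_{\min},\lambda_{\max}]}|r(\lambda)|\ \|e^0\|_A. \tag{6}$$

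**Proof:** Let $1\le i\le d$. We have $(x^{i-1})^{\mathrm T}Ap^i=0$, since $x^{i-1}$ is a combination of the earlier directions, and $b^{\mathrm T}p^i=\hat x^{\mathrm T}Ap^i$, since $p^i\in\mathrm{Im}A$. Step 1 thus gives

$$x^i=\sum_{j=1}^i\frac{\hat x^{\mathrm T}Ap^j}{(p^j)^{\mathrm T}Ap^j}\,p^j,$$

which is the $A$-orthogonal projection of $\hat x$ onto $\mathcal K^i$. The projection property persists for $i>d$, where $\mathcal K^i=\mathcal K^d$. Now (4) gives (5), and (6) follows by expanding $\hat x\in\mathrm{Im}A$ in orthonormal eigenvectors of $A$. ■

This also explains the termination mentioned in the introduction. The matrix $A$ is injective on $\mathrm{Im}A$, so it maps $\mathcal K^d$ onto itself. Hence $A^2\hat x=Ab\in\mathcal K^d$ implies $\hat x\in\mathcal K^d$, and $x^d=\hat x$.

## 4. Convergence and error bounds

All we need to know about the Chebyshev polynomial $T_j$ is that it has degree $j$ and satisfies the defining identities [10]

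$$T_j(\cos\varphi)=\cos j\varphi,\qquad T_j(\cosh\varphi)=\cosh j\varphi. \tag{7}$$

**Theorem 4.1:** *Let $A$ be a non-zero SPS matrix, let $b\in\mathbb R^n$, and let $e^i$ be the errors of cgSLS in exact arithmetic. Then, for all integers $1\le m<k$,*

$$\|e^{k-1}\|_A\le 2\,\frac{k\rho^m+m\rho^k}{k-m}\,\|e^0\|_A. \tag{8}$$

*In particular, for $i\ge1$,*

$$\|e^{2i-1}\|_A\le(4+2\rho^i)\rho^i\|e^0\|_A\le6\rho^i\|e^0\|_A \tag{9}$$

*and*

$$\|e^i\|_A\le2\bigl(1+i(1+\rho)\bigr)\rho^i\|e^0\|_A\le(4i+2)\rho^i\|e^0\|_A. \tag{10}$$

**Proof:** If $\bar\kappa=1$, apply (6) to $r(\lambda)=1-\lambda^2/\lambda_{\max}^2$. Otherwise put $\theta=-\ln\rho>0$, so that $\cosh\theta=(\bar\kappa+1)/(\bar\kappa-1)$, and define

$$t_j(\lambda)=\frac{T_j(\xi(\lambda))}{\cosh j\theta},\qquad \xi(\lambda)=\frac{\lambda_{\max}+\bar\lambda_{\min}-2\lambda}{\lambda_{\max}-\bar\lambda_{\min}}. \tag{11}$$

The function $\xi$ maps $0$ to $\cosh\theta$ and $[\bar\lambda_{\min},\lambda_{\max}]$ onto $[-1,1]$. By (7) and the derivative of its second identity,

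$$t_j(0)=1,\qquad t_j'(0)=\frac{\xi'(0)}{\sinh\theta}\,j\tanh j\theta,\qquad |t_j|\le\frac1{\cosh j\theta}\le2\rho^j\ \text{ on }[\bar\lambda_{\min},\lambda_{\max}].$$

Let us combine $t_m$ and $t_k$ so that their slopes at the origin cancel:

$$r=\frac{t_m-w\,t_k}{1-w},\qquad w=\frac{t_m'(0)}{t_k'(0)}=\frac{m\tanh m\theta}{k\tanh k\theta}.$$

Since $\tanh$ is increasing, $0<w<m/k<1$. Thus $r\in\mathcal P^k$, and on $[\bar\lambda_{\min},\lambda_{\max}]$

$$|r|\le2\,\frac{\rho^m+w\rho^k}{1-w}\le2\,\frac{\rho^m+(m/k)\rho^k}{1-m/k}.$$

By (6), this is (8). The choices $(m,k)=(i,2i)$ and $(m,k)=(i,i+1)$ give (9) and (10). ■

Estimate (9) contains (2). Estimate (10) implies (3), because $1+\rho=2\sqrt{\bar\kappa}/(\sqrt{\bar\kappa}+1)\le\bar\kappa$. Taking the $i$th roots in (10) bounds the asymptotic rate by $\rho$, uniformly over all problems with the regular condition number $\bar\kappa$. This covers everything established by the proof of Theorem 4.1 in [3].

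## 5. Worst-case benchmark

An equality for the rate also requires a lower bound, which is not given in [3]. For $\bar\kappa\ge1$, let

$$E_i(\bar\kappa)=\sup\frac{\|e^i\|_A}{\|e^0\|_A},$$

where the supremum runs over the SPS matrices $A$ of any order with the regular condition number $\bar\kappa$ and over all $b$ with $Ab\neq o$.

The example below is the classical one showing that the Chebyshev bound for the standard CG is sharp, with a zero eigenvalue appended. See Greenbaum [6] or, for a recent statement, Yudin and Gasnikov [13, Lemma 35]. We include the argument for completeness.

**Proposition 5.1:** *For $\bar\kappa\ge1$ and $i\ge1$,*

$$\rho^{i+1}\le E_i(\bar\kappa)\le(4i+2)\rho^i.$$

*Hence*

$$\lim_{i\to\infty}\sqrt[i]{E_i(\bar\kappa)}=\frac{\sqrt{\bar\kappa}-1}{\sqrt{\bar\kappa}+1}. \tag{12}$$

**Proof:** In view of (10), only the lower bound for $\bar\kappa>1$ remains. Put $k=i+1$, use (11) for the interval $[1,\bar\kappa]$, and define $1=\lambda_0<\dots<\lambda_k=\bar\kappa$ by $\xi(\lambda_j)=\cos(j\pi/k)$. Lagrange interpolation gives, for every polynomial $r$ of degree at most $k$,

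$$r(0)=\sum_{j=0}^k(-1)^j\omega_j\,r(\lambda_j),\qquad \omega_j=\prod_{\ell\ne j}\frac{\lambda_\ell}{|\lambda_\ell-\lambda_j|}>0. \tag{13}$$

Since $t_k(\lambda_j)=(-1)^j/\cosh k\theta$, the choice $r=t_k$ shows that $\sum_j\omega_j=\cosh k\theta$.

Consider the inconsistent problem with

$$A=\operatorname{diag}(\lambda_0,\dots,\lambda_k,0),\qquad b=\bigl(\sqrt{\omega_0\lambda_0},\dots,\sqrt{\omega_k\lambda_k},1\bigr)^{\mathrm T}.$$

Here $\|r(A)\hat x\|_A^2=\sum_j\omega_jr(\lambda_j)^2$, and in particular $\|e^0\|_A^2=\cosh k\theta$. For a minimizer $r$ in (5), the Cauchy–Schwarz inequality applied to (13) gives $1\le\|e^0\|_A\|e^i\|_A$. Therefore

$$\frac{\|e^i\|_A}{\|e^0\|_A}\ge\frac1{\cosh k\theta}\ge\rho^{k}=\rho^{i+1}.\qquad ■$$

## 6. Comments and conclusions

The two convergence estimates of Dostál and Pospíšil for cgSLS are special cases of the single inequality (8). After the standard reduction to polynomials, the original proof needs two product constructions, a separate admissibility check and estimate for each, and the location of the Chebyshev zeros. The present proof needs one affine combination, which is admissible by the choice of its weight, and the monotonicity of $\tanh$. It also removes the condition number from the factor that multiplies $\rho^i$ in (3).

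The printed equality for the asymptotic rate fails for each fixed problem with $\bar\kappa>1$, and (12) is its valid worst-case form. All the results concern exact arithmetic.
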